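# Keeping the Tensor Train on Track: Sharp Error Bounds for the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rounding errors affect the Tensor Train (TT) algorithm of Novikov et al. (2014) for the partition function of a Markov random field. Their guarantee has a prefactor that can exceed the partition function by a factor exponential in the number of variables. For the same algorithm and every model, we prove a computable relative error bound in which only the factors crossing a cut enter the exponent. On an $L\times L$ grid this reduces the amplification of the rounding precision $\varepsilon$ from $e^{\Theta(L^2)}$ to $e^{O(L)}$. We show that this order is attained by the actual SVD-based rounding, even at arbitrarily high temperature. Finally, we prove that at high temperature the exponential disappears if rounding is applied only at rows and columns spaced $\Theta(\log(1/\varepsilon))$ apart, and that this order of spacing is necessary.

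## 1. Introduction

The partition function $Z$ of a Markov random field (MRF) is needed to evaluate likelihoods and marginal distributions. Variable elimination computes it exactly, but the intermediate tables grow exponentially. A common remedy is to store the tables in a low-rank format and to compress them as the elimination proceeds.

Novikov et al. (2014) do this in the TT-format. They write $Z=B_1\cdots B_n$, where $n$ is the number of variables, and round after each multiplication with precision $\varepsilon$. Their main result, theorem 2, bounds the error of the estimate $\tilde Z$ through products of the norms $\|B_i\|_2$. It gives

$$|\tilde Z-Z|\le \|B_1\|_2\cdots\|B_n\|_2\,\big((1+\varepsilon)^{n-1}-1\big).\tag{1}$$

The product of norms can be $e^{\Theta(n)}Z$ even for a weakly coupled Ising model. In that case (1) asks for $\Theta(n)$ digits of precision. We determine how much of this loss is real and how it can be avoided.

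The paper makes three contributions.

- A relative error bound for the unchanged algorithm, valid for all MRFs. The amplification is exponential only in the cut width and does not depend on the unary potentials (theorem 1).
- A matching lower bound. On an $L\times L$ grid with arbitrarily weak potentials, the algorithm can have relative error $\varepsilon e^{\Omega(L)}$ (theorem 2).
- A rounding schedule for which the relative error on high-temperature grids is $O(n\varepsilon^{1-\gamma})$ and the ranks are $O(\varepsilon^{-\gamma})$, where $\gamma\to0$ as the temperature grows (theorem 3). The spacing of this schedule has optimal order (theorem 4).

Sec. 2 discusses earlier work, and sec. 3 and 4 fix the notation and the rounding procedure. Sec. 5 treats the original algorithm and sec. 6 the new schedule. All proofs are in the supplementary material that follows the references.

## 2. Related work

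The relevant literature falls into three groups: error analyses of approximate contraction, guarantees for other high-temperature methods, and sources of our techniques.

On grids, the TT algorithm is a form of the boundary matrix product state (MPS) method (Verstraete & Cirac, 2004). The closest result to ours is theorem 2 of Novikov et al. (2014). Zhang & Solomonik (2020) give first-order condition numbers of general tensor networks. Cheng et al. (2026) propagate given $\ell_1$ compression errors through variable elimination, with a factor that is geometric in the number of steps. Rams et al. (2018) observe that worst-case bounds allow exponential error growth, that their simulations do not show it, and that errors local along the boundary would add rather than multiply. Our theorem 2 shows that SVD truncation can create nonlocal errors, and theorem 3 gives conditions under which the errors do add. Tang et al. (2023) study the role of gauges for non-Hermitian transfer matrices, and Manabe & Pan (2026) improve accuracy in practice by truncating with an environment.

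At high temperature, $Z$ can be approximated in polynomial time by correlation decay (Weitz, 2006) or interpolation (Barvinok, 2016; Patel & Regts, 2017). Cluster expansions give guarantees for corrected belief propagation (Midha et al., 2026). Cirac et al. (2013) show that insensitivity to boundary conditions yields low-rank boundaries that suffice for local observables. None of these results analyzes the tensors selected by repeated SVD truncation. What is new in theorem 3 is the stability of that procedure, not the existence of an approximation scheme.

Our lower bound uses the description of a tensor train as a weighted automaton (Crosswhite & Bacon, 2008). The proof of theorem 3 uses disagreement percolation (van den Berg & Maes, 1994). It also perturbs the cores of a Markov chain one at a time, an idea used in the analysis of TT sketching (Hur et al., 2022).

## 3. Notation

Tensors are written as $\mathbf A$, matrices as $A$ and vectors as $\boldsymbol a$. The Frobenius norm is $\|\cdot\|_F$. The symbol $\|\cdot\|_2$, or simply $\|\cdot\|$, is the Euclidean norm of a vector or the spectral norm of a matrix. The Kronecker product is $\otimes$.

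The $c$-th *unfolding* of a tensor is the matrix whose rows are indexed by the first $c$ modes and whose columns are indexed by the rest. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\dots$. Arithmetic and SVDs are assumed exact.

## 4. TT-format and TT-rounding

A TT-representation of a tensor with $q$ modes is a factorization $\mathbf A(z_1,\dots,z_q)=G_1[z_1]\cdots G_q[z_q]$. The matrices $G_i[z_i]$ form the *cores*, and their inner dimensions are the *TT-ranks*. The TT-SVD algorithm finds an exact representation of minimal ranks. In it, the slices of each core except the last stack into a matrix with orthonormal columns.

We use the standard operation $\mathrm{round}(\mathbf A,\varepsilon)$, with $0\le\varepsilon<1$ (Oseledets, 2011). Put

$$\tau=\varepsilon/\sqrt{q-1}.$$

For $c=1,\dots,q-1$, the operation replaces the current tensor by the shortest truncated SVD of its $c$-th unfolding whose discarded part has Frobenius norm at most $\tau\|\mathbf A\|_F$. The discarded parts are mutually orthogonal, so every intermediate tensor is within $\varepsilon\|\mathbf A\|_F$ of $\mathbf A$. The cost is polynomial in $q$, the mode sizes and the TT-ranks.

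## 5. Partition function

### 5.1. The algorithm

An MRF has variables $x_1,\dots,x_n$ with at most $d$ labels each, real potentials $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_m$ and factors $\boldsymbol\Psi_\ell=\exp(-\boldsymbol\Theta_\ell)$. Its partition function is $Z=\sum_{\boldsymbol x}\prod_\ell\boldsymbol\Psi_\ell(\boldsymbol x)$.

Write $\boldsymbol\Psi_\ell(\boldsymbol x)=G_1^\ell[x_1]\cdots G_n^\ell[x_n]$, with identity cores for the variables that are not arguments of the factor. Define

$$A_i[x_i]=\bigotimes_{\ell=1}^mG_i^\ell[x_i],\qquad B_i=\sum_{x_i}A_i[x_i].$$

Then $Z=B_1\cdots B_n$. The vector $B_i\cdots B_n$ is treated as a tensor with one mode per factor.

**Algorithm 1** (Novikov et al., 2014).

1. Set $\boldsymbol f_{n+1}:=1$.
2. For $i=n,\dots,1$, set $\boldsymbol f_i:=\mathrm{round}(B_i\boldsymbol f_{i+1},\varepsilon)$.
3. Return $\tilde Z:=\boldsymbol f_1$.

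A *grid MRF* has $n=L^2$ variables on an $L\times L$ grid, with one factor per node and one per edge. Its variables are eliminated row by row, from left to right. Its factors are listed column by column, with each horizontal edge placed between the two columns it joins. Its cores come from the TT-SVD.

### 5.2. Analysis of the accuracy of algorithm 1

A factor *crosses cut $i$* if it has an argument with index less than $i$ and an argument with index at least $i$. Define

$$\kappa_\ell=\max_{\boldsymbol x}\frac{\prod_i\|G_i^\ell[x_i]\|_2}{\boldsymbol\Psi_\ell(\boldsymbol x)}\ge1,\qquad K_i=\prod_{\ell\text{ crosses }i}\kappa_\ell .$$

Each $\kappa_\ell$ can be computed from the table of a single factor. Let $\varepsilon_i\le\varepsilon$ be the relative error actually made at step $i$, so that $\|\boldsymbol f_i-B_i\boldsymbol f_{i+1}\|=\varepsilon_i\|B_i\boldsymbol f_{i+1}\|$.

For $S\subseteq\{2,\dots,n\}$, break the product $B_1\cdots B_n$ just before each index in $S$. Let $\Pi(S)$ be the product of the spectral norms of the pieces.

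**Theorem 1.** *For every MRF and every choice of cores, the output of algorithm 1 satisfies*

$$|\tilde Z-Z|\le\sum_{S\neq\emptyset}\Pi(S)\prod_{i\in S}\varepsilon_i\le Z\Big(\prod_{i=2}^n(1+K_i\varepsilon_i)-1\Big).\tag{2}$$

The middle expression never exceeds bound (1), because $\Pi(S)\le\prod_i\|B_i\|_2$. The last expression gives a computable certificate: if the bracket equals $\delta<1$, then $Z\in[\tilde Z/(1+\delta),\tilde Z/(1-\delta)]$.

**Corollary 1.** *Let the potentials have order at most $p$, and let the non-unary ones be bounded by $\beta$ in absolute value. Suppose that the cores come from the TT-SVD and that at most $w$ factors cross any cut. Then*

$$\frac{|\tilde Z-Z|}{Z}\le(1+K\varepsilon)^{n-1}-1,\qquad K=\big(d^{(p-1)/2}e^{2\beta}\big)^w.$$

*The same relative bound holds for every unnormalized marginal $B_1\cdots B_{i-1}A_i[x_i]B_{i+1}\cdots B_n$ when its prefix and suffix are computed with rounding.*

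On a grid $w\le L+1$, so the relative error is $\varepsilon e^{O(L)}$ as soon as $nK\varepsilon\le1$.

For comparison, take the zero-field Ising grid with coupling $0.1$. At an interior node, $B_i$ is, up to orthogonal maps and identity factors, a matrix with the two nonzero columns $\boldsymbol\Psi(\cdot,x)\otimes\boldsymbol\Psi(\cdot,x)$, $x=\pm1$. Hence $\|B_i\|_2\ge2\sqrt2$. Since $Z\le(2e^{0.2})^n$, the prefactor in (1) is at least $1.15^{\,n}e^{-O(L)}Z$.

### 5.3. A matching lower bound

Theorem 1 uses only the size of each rounding error. One might expect the errors made by the SVD to be much less harmful, at least for weak interactions. The next theorem shows that they need not be.

**Theorem 2.** *For every $\beta>0$ there is $\rho>0$ with the following property. For all $L\ge1/\rho$ and $0<\varepsilon\le\rho$, there is an $L\times L$ grid MRF with at most 27 labels per variable and all potentials bounded by $\beta$ in absolute value, on which algorithm 1 returns*

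$$\tilde Z\ge\big(1+\varepsilon e^{\rho L}\big)Z.$$

Thus, on such grids, $\log(1/\varepsilon)=\Theta(L)$ is necessary and sufficient for a small constant relative error. In our example every call to $\mathrm{round}$ returns a best Frobenius approximation for its ranks. The failure is therefore not caused by the suboptimality of TT-rounding.

The exact tensor in the example is a constant plus tiny terms built from short overlapping intervals. Where two intervals overlap, the unfolding contains a $2\times2$ block with a zero entry, and truncation to rank one fills in that zero. Repeating this at every overlap creates terms supported on arbitrarily long intervals. These terms have negligible norm, but their contribution to $\tilde Z$ grows exponentially with their length.

## 6. Spaced rounding

### 6.1. The algorithm

The example suggests keeping truncations far enough apart that they cannot join up. After a complete row of a grid MRF has been eliminated, the only nontrivial modes of the current vector are the $L$ vertical edges into the next row.

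**Algorithm 2** (spacing $k$, precision $\varepsilon$).

1. Split the columns into consecutive groups of $k$, the last possibly shorter. Treat the vertical edges of each group as one mode.
2. Perform the multiplications of algorithm 1. Call $\mathrm{round}(\cdot,\varepsilon)$ on the grouped tensor only after those rows $k,2k,\dots$ that precede row $L$.
3. Return the final scalar $\tilde Z$.

For $k=1$ this is the usual boundary MPS method with SVD truncation.

### 6.2. Analysis of the accuracy of algorithm 2

Let $\omega$ be the largest total variation distance between the conditional distributions of one variable given two configurations of its neighbors. If the pairwise potentials are bounded by $\beta$ in absolute value, then $\omega\le e^{16\beta}-1$, whatever the unary potentials are.

**Theorem 3.** *Consider a grid MRF with at most $d\ge2$ labels, pairwise potentials bounded by $\beta$ in absolute value, and arbitrary unary potentials. Let $b=de^{4\beta}$ and $0<\gamma\le1/4$, and suppose that $4\omega\le b^{-6/\gamma}$. For $0<\varepsilon\le(20b^2n)^{-2}$ and $k=\lceil\gamma\log_b(1/\varepsilon)\rceil$, algorithm 2 satisfies*

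$$\frac{|\tilde Z-Z|}{Z}\le20\,b\,n\,\varepsilon^{1-\gamma}.$$

*After each rounding, all TT-ranks are at most $d^k\le b\varepsilon^{-\gamma}$.*

For any $d$ and $\gamma$, the hypothesis holds for all sufficiently small $\beta$, independently of $L$. Eliminating $k$ rows multiplies the ranks between groups by at most $d^k$, so the total cost is $n(b\varepsilon^{-\gamma})^{O(1)}$.

The main step is to show that TT-rounding is accurate entry by entry near a positive Markov chain.

**Lemma 1.** *Let $\mathbf Q$ be a positive tensor with $N\ge2$ modes of size at most $D$ and $\|\mathbf Q\|_F=1$, which is a product of functions of adjacent pairs of modes. Suppose that under the distribution $\mathbf Q^2$ every value of every adjacent pair has probability at least $h^2$. If $0<\varepsilon\le h/(10ND)$ and $\|\mathbf A-\mathbf Q\|_F\le\varepsilon^4$, then $\tilde{\mathbf A}=\mathrm{round}(\mathbf A,\varepsilon)$ has TT-ranks at most $D$ and*

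$$|\tilde{\mathbf A}(\boldsymbol z)/\mathbf Q(\boldsymbol z)-1|\le4N\varepsilon/h\quad\text{for all }\boldsymbol z.$$

The logarithmic spacing cannot be reduced in order.

**Theorem 4.** *Theorem 2 also holds for algorithm 2 with any given spacing $1\le k\le\rho\min\{\log(1/\varepsilon),L\}$.*

## 7. Conclusion

The amplification of rounding errors in the TT algorithm is governed by the cut width, and on grids its worst case is $e^{\Theta(L)}$ even for arbitrarily weak potentials. At high temperature, logarithmically spaced rounding removes the exponential, while spacing of smaller order does not.

Two questions remain. Our lower bound uses an inhomogeneous model with 27 labels, chosen for the given $\varepsilon$, and we do not know whether weakly coupled Ising models can behave in the same way. We also do not know how far the high-temperature condition of theorem 3 can be relaxed.

# Supplementary material

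## A. Proofs of theorem 1 and corollary 1

**Proof of theorem 1.** Write $B_{[i,j)}=B_i\cdots B_{j-1}$, $\boldsymbol e_i=\boldsymbol f_i-B_i\boldsymbol f_{i+1}$ and $\boldsymbol e_{n+1}=1$. Then $B_i\boldsymbol f_{i+1}=\sum_{j>i}B_{[i,j)}\boldsymbol e_j$, so

$$\|\boldsymbol e_i\|\le\varepsilon_i\sum_{j=i+1}^{n+1}\|B_{[i,j)}\|\,\|\boldsymbol e_j\|.\tag{3}$$

Rounding does not change a scalar, so $\tilde Z-Z=\sum_{i=2}^nB_{[1,i)}\boldsymbol e_i$. Take norms and substitute (3) until only $\boldsymbol e_{n+1}$ remains. Each nonempty increasing sequence in $\{2,\dots,n\}$ appears once, which gives the first inequality of (2).

For an interval $I$ of indices,

$$\Big\|\prod_{i\in I}B_i\Big\|=\Big\|\sum_{\boldsymbol x_I}\bigotimes_\ell\prod_{i\in I}G_i^\ell[x_i]\Big\|\le\sum_{\boldsymbol x_I}\prod_\ell\Big\|\prod_{i\in I}G_i^\ell[x_i]\Big\|.$$

Multiplying over the intervals into which $S$ breaks $\{1,\dots,n\}$ gives

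$$\Pi(S)\le\sum_{\boldsymbol x}\prod_\ell\Big(\prod_I\Big\|\prod_{i\in I}G_i^\ell[x_i]\Big\|\Big).$$

If factor $\ell$ crosses no cut in $S$, its arguments lie in one interval and the bracket equals $\boldsymbol\Psi_\ell(\boldsymbol x)$. Otherwise the bracket is at most $\kappa_\ell\boldsymbol\Psi_\ell(\boldsymbol x)$. Hence $\Pi(S)\le Z\prod_{i\in S}K_i$, and summing over $S$ finishes the proof. ∎

**Proof of corollary 1.** In the TT-SVD, the slices of all cores but the last have norm at most 1. A slice of the last core has the Frobenius norm of the corresponding slice of the factor, which is at most $d^{(p-1)/2}e^\beta$. Thus $\kappa_\ell\le d^{(p-1)/2}e^{2\beta}$. Unary factors cross no cut.

For a marginal, expand the suffix as above and the prefix by the mirror image of (3). The error is bounded by the same sum over $S$, with $B_i$ replaced by $A_i[x_i]$. The estimate of $\Pi(S)$ then holds with $x_i$ fixed in the sum over $\boldsymbol x$. ∎

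## B. Proofs of theorems 2 and 4

### B.1. Parameters

Put

$$\eta=\min\{\beta,1\}/200,\quad t=\eta^2,\quad g=\sqrt{1+t^2},\quad\lambda=t^{-12},\quad\alpha=\sqrt\lambda\,\tau,$$

where $\tau$ is the tolerance of sec. 4. Let $s_0$ be the least integer with $g^{s_0}\ge8\lambda$. For algorithm 1 take $s=s_0$, so that $g^s\le16\lambda$. For algorithm 2 let $s$ be the least multiple of $k$ with $s\ge s_0$.

Let $N=\lceil L/s\rceil-1$ and $c_i=is$ for $1\le i\le N$. In this section, *cut $c$* lies between columns $c$ and $c+1$, and the cuts $c_i$ are called *junctions*.

In both algorithms the number of modes is between $N+1$ and $3L^2$. Hence $\varepsilon/(2L)\le\tau\le\varepsilon/\sqrt N$. For small enough $\rho=\rho(\beta)$, the hypotheses therefore give

$$g^s\ge8\lambda,\qquad\alpha\le\lambda^{-s-2},\qquad N\lambda^2\alpha^2\le10^{-2},\qquad s\le L/6.\tag{4}$$

### B.2. The model

Define the unit vectors

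$$\boldsymbol e=(1,0,0),\qquad\boldsymbol\varphi=(1,t,0)/g,\qquad\boldsymbol\mu=(0,0,1).$$

For each column $j$, let $W_j$ be a matrix indexed by the *states* $0,1,2$, with entries in $\mathbb R^3$. Entries are multiplied by $\otimes$. The nonzero entries are as follows.

- $W_j(0,0)=\boldsymbol e$ in every column.
- In a *closing column* $j=c_i+1$, we have $W_j(a,0)=M_i(a,0)\boldsymbol\mu$ and $W_j(a,1)=M_i(a,1)\boldsymbol\varphi$ for $a=1,2$.
- In every other column, $W_j(1,1)=\boldsymbol\varphi$. If $j=c_i$, then also $W_j(0,2)=\alpha\boldsymbol\mu$.

The matrices $M_i$ have rows $1,2$ and columns $0,1$:

$$M_1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad M_i=\begin{pmatrix}1&0\\\lambda&1\end{pmatrix}\ \ (1<i<N),\qquad M_N=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Let $\Gamma_j=\mathrm{diag}(1,\lambda^{1+((-j)\bmod s)},\lambda^{s+1})$ and $T_j=\Gamma_{j-1}^{-1}W_j\Gamma_j$. Keep only row 0 of $T_1$ and column 0 of $T_L$. By (4) and $M_i(1,1)=0$, every entry other than $T_j(0,0)=\boldsymbol e$ has norm at most $1/\lambda$. Write $T_j(a,b,a')$ for coordinate $b\in\{0,1,2\}$ of $T_j(a,a')$.

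We realize these tensors by weak potentials. Let $\chi_0\equiv1,\chi_1,\chi_2$ be orthonormal for the uniform distribution on $\{1,2,3\}$, so that $\chi_1^2+\chi_2^2\equiv2$. With $\eta_0=1$ and $\eta_1=\eta_2=\eta$, put

$$J(u,u')=\sum_a\eta_a\chi_a(u)\chi_a(u').$$

This is an SVD up to scale. Its cores are $(\eta_a^{1-\vartheta}\chi_a)_a$ for the variable eliminated first and $(\eta_a^\vartheta\chi_a)_a$ for the other. The TT-SVD has $\vartheta=0$, and the proof covers the balanced choice $\vartheta=1/2$ as well. We ignore scalar multiples and orthogonal changes of basis within a mode, since they commute with rounding.

The *source row* is row 1 for algorithm 1 and row $k$ for algorithm 2. Its variables are $y_j=(y_j^-,y_j^0,y_j^+)\in\{1,2,3\}^3$. The next row is the *reading row*, with variables $x_j\in\{1,2,3\}$. The pairwise factors are $J(y_j^+,y_{j+1}^-)$ and $J(y_j^0,x_j)$. The unary factors are

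$$\sum_{a,b,a'}\frac{T_j(a,b,a')}{\eta_a^{\vartheta}\,\eta_b^{1-\vartheta}\,\eta_{a'}^{1-\vartheta}}\,\chi_a(y_j^-)\chi_b(y_j^0)\chi_{a'}(y_j^+)\qquad\text{and}\qquad1+t\eta^{-\vartheta}(\chi_1+\chi_2)(x_j).$$

All remaining factors equal 1. Every factor is within $74\eta$ of 1, so every potential is bounded by $\beta$.

By orthonormality, eliminating $y_j$ applies $T_j$. After $j$ source columns, the exact tensor is therefore

$$\boldsymbol v=\text{row 0 of }W_1\cdots W_j\Gamma_j.\tag{5}$$

Its modes are the first $j$ vertical edges and, if $j<L$, one horizontal edge. Eliminating $x_j$ contracts the $j$-th vertical mode with $(1,t,t)$, which sends

$$\boldsymbol e\mapsto1,\qquad\boldsymbol\varphi\mapsto g,\qquad\boldsymbol\mu\mapsto t.\tag{6}$$

### B.3. Rounding in the source row

For $1<i<N$, call $M_i$ *merged* if it has been replaced by a rank-one matrix that is within $2/\lambda$ of it in every entry. A merged matrix is positive and satisfies

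$$M_i(1,1)=M_i(1,0)M_i(2,1)/M_i(2,0)\in[1/(2\lambda),\,2/\lambda].\tag{7}$$

**Claim.** *After $j$ source columns the computed tensor has the form (5), except that some $M_i$ with $1<i<N$ and $c_{i+1}<j$ may be merged. A truncation at such a junction merges $M_i$ if it is not yet merged. All other truncations leave the tensor unchanged.*

Eliminating a column preserves this form, so it suffices to analyze one truncation, at a cut $c\le j$. Let $\boldsymbol u_c^a=(W_1\cdots W_c)(0,a)$, and let $\boldsymbol r_c^a$ be row $a$ of $W_{c+1}\cdots W_j\Gamma_j$. The unfolding is $\sum_a\boldsymbol u_c^a\otimes\boldsymbol r_c^a$.

*Orthogonality.* A path of states contributes a nonnegative weight times a word in $\boldsymbol e,\boldsymbol\varphi,\boldsymbol\mu$. The letter $\boldsymbol\mu$ occurs exactly when the path leaves or enters state 0, and it is orthogonal to the other two letters. Distinct paths from the same state thus give orthogonal words, so the $\boldsymbol u_c^a$ are mutually orthogonal. Also $\boldsymbol r_c^0\perp\boldsymbol r_c^1,\boldsymbol r_c^2$, because for a given final state their numbers of letters $\boldsymbol\mu$ have different parities.

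*Norms.* An *excursion* is a maximal stretch of nonzero states. By (7), the completed excursions that start at a given junction have total squared weight at most $2\lambda^2\alpha^2$. The last closing column processed is unmerged, so an excursion that enters it in state 1 ends there. Hence at most two excursions can be unfinished at column $j$. By (4), each has weight at most $1/\lambda$, including the factor from $\Gamma_j$.

Since $(1+2\lambda^2\alpha^2)^N(1+2\lambda^{-2})\le1.03$, summing squared weights gives the following.

- The norms $\|\boldsymbol v\|$, $\|\boldsymbol u_c^0\|$ and $\|\boldsymbol r_c^0\|$ lie in $[1,1.1]$.
- The vector $\boldsymbol u_c^1$ is nonzero exactly for $c_1<c\le c_N$, and $\boldsymbol u_c^2$ is nonzero exactly at junctions. When nonzero, their norms lie in $[0.9\alpha,1.1\alpha]$.
- Let $c_1<c<c_N$ not be a junction. If $(c,j]$ contains a closing column, then $\|\boldsymbol r_c^1\|\in[0.9,1.1]$. Otherwise $\|\boldsymbol r_c^1\|\ge\lambda$.

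*Singular values.* The truncation threshold lies in $[\alpha/\sqrt\lambda,\,1.1\alpha/\sqrt\lambda]$. State 0 contributes one singular value, which is at least 1. If $c$ is not a junction, or if $c=j$, the other nonzero singular values are the nonzero products $\|\boldsymbol u_c^a\|\|\boldsymbol r_c^a\|$. They are at least $\alpha/2$, so nothing is discarded.

If $c=c_i<j$, use the orthogonal right vectors $\boldsymbol\mu\otimes\boldsymbol r_{c+1}^0$ and $\boldsymbol\varphi\otimes\boldsymbol r_{c+1}^1$. The remaining singular values are those of the $2\times2$ matrix

$$Y(a,b)=u_aM_i(a,b)r_b,\qquad u_a=\|\boldsymbol u_c^a\|,\quad r_b=\|\boldsymbol r_{c+1}^b\|.$$

If $M_i$ has rank one, then $Y$ has rank one and an entry of size at least $\alpha/2$, so nothing is discarded. Otherwise $1<i<N$, the matrix $M_i$ is unmerged, and $\sigma_1(Y)\sigma_2(Y)=u_1u_2r_0r_1$. There are two cases.

- If $j\le c_{i+1}$, then $r_1\ge\lambda$ and $\|Y\|_F\le1.5u_2r_1$. Hence $\sigma_2(Y)\ge u_1r_0/1.5\ge\alpha/2$, and nothing is discarded.
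- If $j>c_{i+1}$, then $\sigma_1(Y)\ge\lambda u_2r_0$ and $\sigma_2(Y)\le u_1r_1/\lambda\le1.21\alpha/\lambda$. Exactly $\sigma_2(Y)$ is discarded. This replaces $M_i$ by a rank-one matrix and changes entry $(a,b)$ by at most $\sigma_2(Y)/(u_ar_b)\le2/\lambda$.

This proves the claim. Both algorithms visit every junction at $j=L>c_N$. So at the end of the source row, all $M_i$ with $1<i<N$ are merged.

In algorithm 1 each call merges at most one junction. By the Eckart–Young theorem, its output is a best approximation for its ranks.

### B.4. Rounding in the reading row

Algorithm 2 does not round within a row. We show that the roundings of algorithm 1 in the reading row change nothing.

After $j$ reading columns the tensor is $\boldsymbol v=\sum_ap_a\boldsymbol r_j^a$. Here $\boldsymbol r_j^a$ extends to column $L$, and $p_a\ge0$ is the image of $\boldsymbol u_j^a$ under (6). At a junction $p_2=\alpha tp_0$, and elsewhere $p_2=0$. The closing column $c_i+1$ changes $p_1/p_0$ into

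$$g\,\frac{M_i(1,1)\,p_1+\alpha tM_i(2,1)\,p_0}{tM_i(1,0)\,p_1+(1+\alpha t^2M_i(2,0))\,p_0}.$$

For $i=1$ this equals $g\alpha t$. For $1<i<N$ it lies between its values at $p_1=0$ and at $p_0=0$, so by (7) it is in $[0.9\alpha t,\,3g/(\lambda t)]$. Each of the next $s-1$ columns multiplies the ratio by $g$. Since $g^s\le16\lambda$,

$$0.9\alpha t\le p_1/p_0\le48/t\qquad(c_1<j\le c_N).$$

For other $j$ we have $p_1=0$. The nonzero terms satisfy $\|\boldsymbol r_j^1\|\le1.2$ and $\|\boldsymbol r_j^2\|\le2\lambda$, so $\|\boldsymbol v\|\le60p_0/t$.

Let $X$ be the unfolding at a cut $c>j$. All $M_i$ now have rank one, so $X$ has rank at most two. If $c\notin[c_1,c_N]$, it has rank one and is unchanged. Otherwise let $i<N$ be the largest index with $c_i\le c$.

We compress $X$ to a $2\times2$ matrix using two orthonormal pairs of test vectors. Let $\boldsymbol z$ and $\boldsymbol y$ be the words on columns $(j,c]$ and $(c,L]$ that contain only $\boldsymbol e$. Let $\boldsymbol y'$ be the word on $(c,L]$ with $\boldsymbol\varphi$ up to column $c_{i+1}$, then one $\boldsymbol\mu$, and $\boldsymbol e$ afterwards. Choose $\boldsymbol z'$ as follows.

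- If $j<c_i$, it is the word with $\boldsymbol e$ before column $c_i$, $\boldsymbol\mu$ at $c_i$, and $\boldsymbol\varphi$ afterwards. Then $\boldsymbol z'^\top X\boldsymbol y'=p_0\alpha M_i(2,1)M_{i+1}(1,0)\ge\alpha p_0/2$.
- If $j\ge c_i$, it is the normalized component of $\boldsymbol\varphi^{\otimes(c-j)}$ orthogonal to $\boldsymbol z$. That component has norm at least $t/g$. The word $\boldsymbol\varphi^{\otimes(c-j)}\otimes\boldsymbol y'$ has coefficient at least $0.8\alpha tp_0$ in $\boldsymbol v$, which comes from $p_1$ if $j>c_i$ and from $p_2$ if $j=c_i$. Thus $\boldsymbol z'^\top X\boldsymbol y'\ge\alpha t^2p_0/2$.

In both cases $\boldsymbol z^\top X\boldsymbol y=p_0$ and $\boldsymbol z'^\top X\boldsymbol y=0$. Indeed, the only path ending in state 0 without a letter $\boldsymbol\mu$ stays in state 0, and no path ending in state 0 has its only $\boldsymbol\mu$ at column $c_i$.

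The determinant of the compression gives $\sigma_1(X)\sigma_2(X)\ge\alpha t^2p_0^2/2$. Therefore

$$\frac{\sigma_2(X)}{\|\boldsymbol v\|}\ge\frac{\alpha t^2p_0^2}{2\|\boldsymbol v\|^2}\ge\frac{\alpha t^4}{7200}>\alpha t^6=\tau,$$

and nothing is discarded. After the reading row the tensor is a scalar.

### B.5. The final error

Up to a common positive factor, $Z$ and $\tilde Z$ are the total path weights under (6), with the original and the merged matrices respectively. Put $\xi=\alpha t^2g^s$, so that $\tau\le\xi\le1/2$.

With the original matrices, the excursions starting at one junction have total weight at most $\alpha t^2(\lambda+g^s)\le2\xi$. Hence $1\le Z\le(1+2\xi)^N\le2^N$.

With the merged matrices, one excursion runs from the first junction to the last. By (7), $\tilde Z\ge1+\xi\,(g^s/(2\lambda))^{N-2}$. Using $1-1/Z\le\log Z\le2N\xi$, we obtain

$$\frac{\tilde Z-Z}{Z}\ge\xi\Big[\frac14\Big(\frac{g^s}{4\lambda}\Big)^{N-2}-2N\Big].$$

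From $g^s\ge8\lambda$ we get $g^s/(4\lambda)\ge e^{\rho's}$, where $\rho'=(\log2)(\log g)/\log(8\lambda)$ depends only on $\beta$. Also $(N-2)s\ge L-3s\ge L/2$. The relative error is thus at least

$$\frac{\varepsilon}{2L}\Big(\frac14e^{\rho'L/2}-2L\Big)\ge\varepsilon e^{\rho L}$$

when $\rho$ is small enough and $L\ge1/\rho$. ∎

## C. Proofs of lemma 1 and theorem 3

### C.1. Proof of lemma 1

Put $\zeta=\varepsilon^4$. At cut $j$ we identify each tensor with its $j$-th unfolding. Let $\mathbf A^{(j)}=U_j\Sigma_jV_j^\top$ be the tensor after the $j$-th truncation, and set $U_0=V_N=1$.

The range of $U_j$ lies in that of $U_{j-1}\otimes I$. Hence $\mathbf A^{(j)}=U_jU_j^\top\mathbf A$ and $U_j^\top\mathbf A=\Sigma_jV_j^\top$. Applying $U_j=\mathbf A^{(j-1)}V_j\Sigma_j^{-1}$ repeatedly gives

$$\tilde{\mathbf A}(\boldsymbol z)=C_1[z_1]\Sigma_1^{-1}C_2[z_2]\cdots\Sigma_{N-1}^{-1}C_N[z_N],\qquad C_j[a]=U_{j-1}^\top\mathbf A(\cdot,a,\cdot)V_j.\tag{8}$$

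*Retained singular values.* The matrix truncated at step $j$ is within $\zeta$, in Frobenius norm, of $(U_{j-1}U_{j-1}^\top\otimes I)\mathbf Q$, which has rank at most $D$. Its singular values after the $D$-th therefore have squared sum at most $\zeta^2\le\tau^2\|\mathbf A\|_F^2$. So at most $D$ are retained.

By minimality of the rank, the smallest retained value satisfies $D\sigma_{\min}^2+\zeta^2\ge\tau^2(1-\zeta)^2$. It follows that

$$\sigma_{\min}\ge\sigma:=\varepsilon/\sqrt{2ND}.$$

*Structure of $\mathbf Q$.* The distribution $P=\mathbf Q^2$ is a Markov chain. Put $H_j(a,a')=P(z_j=a,z_{j+1}=a')^{1/2}\ge h$. Put $w_j(a)=P(z_j=a)^{-1/2}\ge1$ for $1<j<N$, and $w_1=w_N=1$. Then

$$\mathbf Q(\boldsymbol z)=\prod_{j<N}H_j(z_j,z_{j+1})\prod_jw_j(z_j).$$

The $j$-th unfolding of $\mathbf Q$ is $\mathcal L_jH_j\mathcal R_j^\top$. Column $a$ of $\mathcal L_j$ is $\mathbb 1[z_j=a]\,P(\boldsymbol z_{<j}\mid z_j)^{1/2}$, and $\mathcal R_j$ is defined symmetrically from $z_{j+1}$. Both matrices have orthonormal columns.

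The matrices $X_j=U_j^\top\mathcal L_jH_j$ and $Y_j=H_j\mathcal R_j^\top V_j$ have norm at most 1. By the Markov property,

$$C_j[a]=w_j(a)\,X_{j-1}(\cdot,a)\,Y_j(a,\cdot)+E_j[a],\qquad\|E_j[a]\|\le\zeta,\tag{9}$$

where the factors $X_0$ and $Y_N$ are omitted.

*One link.* Let $\tilde H_j=Y_j\Sigma_j^{-1}X_j=\mathcal L_j^\top\mathbf QV_j\Sigma_j^{-1}U_j^\top\mathbf Q\mathcal R_j$. We have

$$\mathbf QV_j\Sigma_j^{-1}U_j^\top\mathbf Q=\mathbf QV_jV_j^\top+\mathbf QV_j\Sigma_j^{-1}U_j^\top(\mathbf Q-\mathbf A).$$

The last term has norm at most $\zeta/\sigma$. Moreover,

$$\|\mathbf Q-\mathbf QV_jV_j^\top\|_F\le\|\mathbf Q-\mathbf A^{(j)}\|_F\le\zeta+\varepsilon(1+\zeta).$$

Hence $\|\tilde H_j-H_j\|\le2\varepsilon$. Each entry of $\tilde H_j$ therefore approximates the corresponding entry of $H_j$ with relative error at most $2\varepsilon/h$.

*The whole chain.* Substitute (9) into (8), and expand according to the set $S$ of positions at which $E_j$ is chosen. The term $S=\emptyset$ equals $\prod\tilde H_j\prod w_j$. Its ratio to $\mathbf Q(\boldsymbol z)$ differs from 1 by at most $(1+2\varepsilon/h)^N-1$.

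In any other term, a link $(j,j+1)$ with both ends outside $S$ still contributes the scalar $\tilde H_j(z_j,z_{j+1})$. At most $2|S|$ links touch $S$. Each of them contributes a factor of norm at most $1/\sigma$ in place of an entry of $H_j$, which is at least $h$. The absolute value of the term, divided by $\mathbf Q(\boldsymbol z)$, is thus at most

$$(1+2\varepsilon/h)^N\Big(\frac{\zeta}{\sigma^2h^2}\Big)^{|S|}\le(1+2\varepsilon/h)^N(\varepsilon/h)^{|S|}.$$

Summing over $S$ gives $|\tilde{\mathbf A}(\boldsymbol z)/\mathbf Q(\boldsymbol z)-1|\le e^{3N\varepsilon/h}-1\le4N\varepsilon/h$. ∎

### C.2. Proof of theorem 3

If $k\ge L$, no rounding occurs. Assume $k<L$, and put $N=\lceil L/k\rceil$, $D=d^k$ and $h=b^{-k}/2$. The hypotheses give

$$D\le b\varepsilon^{-\gamma},\qquad h\ge\varepsilon^\gamma/(2b),\qquad(4\omega)^k\le\varepsilon^6,\qquad\varepsilon\le h/(10ND).$$

We use the following result of van den Berg & Maes (1994). Consider a positive Markov field on a finite set, under two boundary conditions that differ only on a set $\Delta$. The total variation distance between the two laws on a set $\Lambda$ of free nodes is at most the probability that independent site percolation of density $\omega$ on the free nodes connects $\Lambda$ to a neighbor of $\Delta$. On the grid, counting paths bounds this probability by

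$$|\Lambda|\,(4\omega)^{\mathrm{dist}(\Lambda,\Delta)}.\tag{10}$$

For a configuration $\boldsymbol x$ of row $s+1$, let $\mathbf F_s(\boldsymbol x)$ be the partition function of rows $1,\dots,s$ with boundary condition $\boldsymbol x$. The cores of the open vertical edges on the side of row $s+1$ are isometries, and they map the exact vector after row $s$ to $\mathbf F_s$. Isometries of single modes commute with rounding. We may therefore regard the computed tensor as a function $\mathbf A(\boldsymbol x)$ too.

*Step 1: $\mathbf F_s$ is close to a chain.* Change the labels from 1 to $x_j$ one column at a time. This gives $\mathbf F_s(\boldsymbol x)=\mathbf F_s(1,\dots,1)\prod_j\phi_j(\boldsymbol x)$, where

$$\phi_j(\boldsymbol x)=\mathbb E\Big[\frac{\boldsymbol\Psi_j(y_j,x_j)}{\boldsymbol\Psi_j(y_j,1)}\ \Big|\ \text{row }s+1=(x_1,\dots,x_{j-1},1,\dots,1)\Big].$$

Here $y_j$ is the variable in row $s$ and column $j$, and $\boldsymbol\Psi_j$ is the vertical factor joining it to $x_j$. The ratio inside the expectation lies in $[e^{-2\beta},e^{2\beta}]$.

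By (10), resetting all $x_i$ with $i<j-k$ to 1 changes $\log\phi_j$ by at most $e^{4\beta}\varepsilon^6$. The modified $\phi_j$ depends on at most two adjacent groups. The product of the modified functions, times $\mathbf F_s(1,\dots,1)$, is thus a chain $\mathbf Q$ with

$$|\log(\mathbf Q/\mathbf F_s)|\le Lb\varepsilon^6\le\varepsilon^5.$$

Changing two groups changes $\mathbf F_s$ by a factor of at most $e^{4\beta k}$, and hence $\mathbf Q$ by a factor of at most $2e^{4\beta k}$. After normalization, each value of an adjacent pair has probability at least $d^{-2k}e^{-8\beta k}/4=h^2$ under $\mathbf Q^2$.

*Step 2: induction over the roundings.* Put $\delta=10bL\varepsilon^{1-\gamma}$, so that $L\delta\le1/4$. We claim that every rounding multiplies each entry by a number in $[1-\delta,1+\delta]$.

Consider the ratio $u=\mathbf A/\mathbf F_s$. It is initially 1, and eliminating a row replaces it by its conditional expectation given the next row. If the claim holds for the earlier roundings, then

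$$1/2\le(1-\delta)^L\le u\le(1+\delta)^L\le2.\tag{11}$$

Consecutive roundings are $k$ rows apart. By (10) and (11), just before a rounding we have $\max u/\min u\le1+4L\varepsilon^6\le e^{\varepsilon^5}$. Combining this with step 1, we can rescale $\mathbf A$ and $\mathbf Q$ so that $\|\mathbf Q\|_F=1$ and $|\mathbf A/\mathbf Q-1|\le\varepsilon^4$ in every entry.

Rounding commutes with rescaling, so lemma 1 applies. The new ranks are at most $D$, and every entry satisfies

$$|\tilde{\mathbf A}/\mathbf A-1|\le5N\varepsilon/h\le\delta.$$

This proves the claim. Finally, $\tilde Z/Z$ is an average of the last ratio $u$, so (11) gives $|\tilde Z/Z-1|\le2L\delta=20\,b\,n\,\varepsilon^{1-\gamma}$. ∎
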